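# Proportional lower bounds make k-median, k-means and k-center inapproximable

Claude

*Autonomous unpublished manuscript*

**Abstract** A lower bound on the size of every cluster costs only a constant factor in the approximation of k-median. Stronger notions of privacy and fairness instead bound the *proportion* of every group in every cluster. We show that such bounds make k-median and k-center NP-hard to approximate within $n^{1-\epsilon}$, and k-means within $n^{2-\epsilon}$, even when the groups are disjoint and the $n$ clients lie on a line. The result holds for every monotone symmetric norm, and it covers proportional fairness and $t$-closeness with any fixed tolerance. A $7n$-approximation shows that the exponents are optimal. Under the Exponential Time Hypothesis, we also show that the running time $n^{O(\ell)}$ of the known approximation for $\ell$ groups cannot be improved to $n^{o(\ell)}$.

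**Keywords** hardness of approximation, lower-bounded k-median, fair clustering, $t$-closeness

## 1 Introduction

In lower-bounded k-median, every open facility must serve at least $B$ clients, so that no client is exposed in a small cluster. Wu et al. [1] gave a $(516+\epsilon)$-approximation for this problem, building on work on lower-bounded facility location [2, 3]; see also [4, 5]. Their algorithm computes a solution that nearly meets the lower bounds and then repairs it at a constant-factor loss. They suggested that their reduction could be useful for other kinds of lower bounds.

For privacy, size alone is not enough. A large cluster whose members share one sensitive value reveals that value [6]. For this reason, $t$-closeness [7] asks every cluster to resemble the whole population, and fair clustering [8–10] imposes requirements of the same form. We ask whether a repair step can exist for these proportional bounds.

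**Definition 1** (Proportionally bounded clustering problem (PBC)). We are given a set $\mathcal C$ of $n$ clients and a set $\mathcal F$ of facilities in a metric $d$, an integer $k$, and a partition of $\mathcal C$ into $\ell$ groups $\mathcal C_g$. The *share* of group $g$ in a nonempty set $S\subseteq\mathcal C$ is $\mathrm{sh}_g(S)=|S\cap \mathcal C_g|/|S|$. Write $\pi_g=\mathrm{sh}_g(\mathcal C)$. One of the following constraints specifies when $S$ is *feasible*.

1. *Proportional lower bounds:* $\mathrm{sh}_g(S)\ge\alpha_g$ for all $g$, where the rationals $\alpha_g$ are part of the input.
2. *$\delta$-fairness* [10]: $(1-\delta)\pi_g\le \mathrm{sh}_g(S)\le\pi_g/(1-\delta)$ for all $g$.
3. *$t$-closeness* [7], in total variation distance: $\sum_g\max\{0,\pi_g-\mathrm{sh}_g(S)\}\le t$.

Here $\delta,t\in(0,1)$ are arbitrary fixed rationals, and the empty set is feasible. A solution consists of $F\subseteq\mathcal F$ with $|F|\le k$ and a mapping $\phi:\mathcal C\to F$ whose clusters $\phi^{-1}(i)$ are all feasible. Its cost is $\|(d(j,\phi(j)))_{j\in\mathcal C}\|$, where $\|\cdot\|$ is a monotone symmetric norm.

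The $\ell_1$ and $\ell_\infty$ norms give k-median and k-center, and the square of the $\ell_2$ norm gives k-means.

The first step of the plan of [1] is available for constraints 1 and 2. Bercea et al. [9] and Bera et al. [10] obtain constant factors if each group count may miss its bound by a small additive constant. Cheng et al. [11] recently improved the factor for k-means with fractional assignments.

Without violation, polynomial-time guarantees are known in special cases. These include two groups with a prescribed balance [8], groups of equal size [12], and k-center with exactly preserved proportions [9, 13]. Bandyapadhyay et al. [14] treat pairwise ratio constraints and relate them to capacitated k-median. For general bounds, Dai, Makarychev and Vakilian [15] gave an $O(\log k)$-approximation for k-median in time $n^{O(\ell)}$. Bandyapadhyay, Fomin and Simonov [16] obtained constant factors in time $f(k,\ell)\,n^{O(1)}$.

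To our knowledge, it has remained open whether a constant or polylogarithmic ratio is possible in polynomial time for disjoint groups, and no superconstant lower bound was known. We answer this question negatively and determine the optimal ratio up to a factor $n^\epsilon$.

**Theorem 1.** Fix $\epsilon>0$, any of the three constraints, and any monotone symmetric norm in each dimension. Unless P = NP, PBC has no polynomial-time $n^{1-\epsilon}$-approximation, even on the real line. In every metric, it has a polynomial-time $7n$-approximation.

For k-means, the two bounds become $n^{2-\epsilon}$ and $49n^2$. The hardness persists if the algorithm may open any number of centers anywhere on the line. It also holds when the centers are given and only the assignment is sought.

**Theorem 2.** Assume the Exponential Time Hypothesis (ETH). For each of the three constraints, the following hold on the real line.

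(a) For every choice of norms, there is $\eta>0$ such that, for every sufficiently large fixed $\ell$, no $O(n^{\eta\ell})$-time algorithm has ratio $n^{1/4}$ on instances with at most $\ell$ groups.

(b) No algorithm with running time $f(k)\,n^{o(k)}$, for computable $f$, has ratio $n^{1-\epsilon}$ for k-median or k-means. No such algorithm has a constant ratio for any choice of norms.

Thus the exponent in the running time of [15] is optimal up to a constant factor, and neither parameter can be dropped from [16].

The source of hardness is rounding. A cluster of size $N$ needs $\lceil\alpha_gN\rceil$ clients of group $g$, and the sizes at which this quantity jumps differ between groups. We arrange these jumps so that cluster sizes act as variables and groups act as constraints. Encodings by fractional parts are familiar from simultaneous Diophantine approximation [17], but two obstacles arise here. Cluster sizes count clients, so all numbers must be polynomially bounded. Moreover, for k-center, distant clusters must exchange clients through chains of nearby clusters, and regrouping those chains must give no advantage. The reduction passes through the following problem.

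**Definition 2** (Threshold system). There are variables $r_1,\dots,r_m$, partitioned into *zones* of consecutive indices. Zone $z$ has an integer budget $K_z\ge0$. Each constraint $c\in\{1,\dots,s\}$ has a scope $V_c\subseteq\{1,\dots,m\}$, integer thresholds $\theta_{cv}\ge1$ for $v\in V_c$, and an integer quota $b_c\ge0$. A solution is a vector $r\in\mathbb Z_{\ge0}^m$ with

$$\sum_{v\in z}r_v\le K_z\quad\text{for all }z,\qquad |\{v\in V_c:r_v\ge\theta_{cv}\}|\ge b_c\quad\text{for all }c.$$

Put $K=\sum_zK_z$. The system has *size* at most $\sigma$, an integer with $\sigma\ge2$, if $m$, $s$, $K$, all thresholds and all quotas are at most $\sigma$. It is *sparse* if every scope has at most four variables, or if every variable lies in at most four scopes.

## 2 A $7n$-approximate solution

This section proves the upper bound in Theorem 1. Let $\mathbf 1_y$ denote a vector with $y$ ones and zeros elsewhere.

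**Lemma 1.** A union of disjoint feasible sets is feasible. Every monotone symmetric norm on $\mathbb R^n$ satisfies $\|\mathbf 1_{ay}\|\le a\|\mathbf 1_y\|$ for positive integers $a,y$ with $ay\le n$, and $\|o\|_1\|\mathbf 1_n\|\le n\|o\|$ for $o\ge0$.

*Proof.* Each constraint defines a convex set of share vectors, and the share vector of a disjoint union is a convex combination of those of its parts. The two inequalities follow from symmetry and the triangle inequality. For the second, sum the $n$ cyclic shifts of $o$. ∎

In particular, a solution exists exactly when $\mathcal C$ is feasible. Assume this, and let $o$ be the distance vector of any solution. The next lemma uses the moat-growing method of Goemans and Williamson [18].

**Lemma 2.** In polynomial time, without knowing $o$, we can partition $\mathcal C$ into feasible sets of diameter at most $4\|o\|_1$.

*Proof.* Start with singletons and with $y_S=0$ for all sets $S$. The *load* of a pair of clients is the sum of $y_S$ over the sets $S$ containing exactly one of them. While some part is infeasible, raise $y_S$ at unit rate on all infeasible parts, until a pair in different parts has load equal to its distance. Record that pair as an edge and merge the two parts. Since $\mathcal C$ is feasible, the process stops after at most $n-1$ merges. No load ever exceeds the corresponding distance.

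In each cluster of the solution defining $o$, join every client to the client nearest the center. These stars have total length at most $2\|o\|_1$. By Lemma 1, an infeasible set is not a union of those clusters, so some star edge leaves it. Hence $\sum_Sy_S\le2\|o\|_1$.

The recorded edges form a forest in which every part ever created induces a subtree. A path in this forest therefore crosses the boundary of each such part at most twice. Its length is at most $2\sum_Sy_S\le4\|o\|_1$. ∎

**Theorem 3.** One can compute in polynomial time a solution that is $7n$-approximate for all monotone symmetric norms simultaneously.

*Proof.* The 3-approximation for k-supplier [19] gives at most $k$ facilities such that every client is within $3\|o\|_\infty$ of one of them. For each part from Lemma 2, pick one of its clients and assign the whole part to that client's nearest chosen facility. The clusters are feasible by Lemma 1, and every distance is at most $7\|o\|_1$. The cost is at most $7\|o\|_1\|\mathbf 1_n\|\le7n\|o\|$. ∎

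## 3 The hardness reduction

The reduction has four phases. Phase I produces hard sparse threshold systems. Phase II stores their thresholds in fractional parts of small numbers. Phase III builds an instance on the line with proportional lower bounds. Phase IV transfers the construction to the other two constraints.

### 3.1 Phase I: producing threshold systems

The first encoding has few variables, and the second has few constraints.

**Lemma 3.** Given a graph and an integer $\kappa$ no larger than its order, we can construct in polynomial time a sparse system of polynomial size, with one zone and $2\kappa$ variables, that is solvable if and only if the graph has a $\kappa$-clique.

*Proof.* Number the vertices $0,\dots,T$. Take variables $r_i,\bar r_i$ for $1\le i\le\kappa$, with budget $\kappa T$. All quotas are 1.

For each $i$ and each $a\in\{0,\dots,T-1\}$, require

$$r_i\ge a+1\quad\text{or}\quad\bar r_i\ge T-a.$$

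For a fixed $i$, these constraints hold exactly when $r_i+\bar r_i\ge T$. The budget therefore forces $\bar r_i=T-r_i$ for all $i$.

For each $i<j$ and each ordered pair $(a,b)$ of equal or nonadjacent vertices, require

$$r_i\ge a+1\quad\text{or}\quad\bar r_i\ge T-a+1\quad\text{or}\quad r_j\ge b+1\quad\text{or}\quad\bar r_j\ge T-b+1.$$

This says that $(r_i,r_j)\ne(a,b)$. Thus the solutions are the ordered $\kappa$-cliques. ∎

**Lemma 4.** Let a 3-CNF formula have $N$ variables and clauses in total, and let $1\le R\le N$. There is a sparse system with $2R+1$ constraints and size $O(NR\,6^{\lceil N/R\rceil})$ that is solvable if and only if the formula is satisfiable. It can be constructed in time polynomial in this size.

*Proof.* We start with the textbook encoding into Subset Sum [20]. Use one digit position for each variable and each clause. For each literal, create an item with digit 1 at its variable and at the clauses containing it, and 0 elsewhere. For each clause, create two items with a single 1 at that clause, and two zero items. The target has digit 1 at variables and digit 3 at clauses.

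Let the number of items be $2h$. A subset meeting the target selects one literal per variable and at least one literal per clause. Conversely, a satisfying assignment extends to such a subset by adding exactly two items per clause. So the formula is satisfiable exactly when some $h$ items sum to the target.

Split the positions into $R$ nonempty parts of at most $\lceil N/R\rceil$ positions, and read each part in base 6. Every digit sum is at most 5, so there are no carries. With $T=6^{\lceil N/R\rceil}$, each item becomes a vector $(a_1,\dots,a_R)$ with entries below $T$, and the target becomes $(b_1,\dots,b_R)$. Append the coordinates

$$a_{R+i}=T-a_i,\qquad b_{R+i}=hT-b_i\qquad(1\le i\le R).$$

Each item now has coordinate sum $RT$, and the target has coordinate sum $hRT$. Hence the formula is satisfiable exactly when at most $h$ items have a sum that dominates the target.

For each item, create a zone with budget $RT$. It has $RT$ *small* variables with threshold 1, of which $a_c$ lie in the scope of constraint $c$, for $c=1,\dots,2R$. It also has one *large* variable, with threshold $RT$, in the scope of constraint $2R+1$. Each variable lies in just one scope. The quotas are $b_1,\dots,b_{2R}$ and $h$.

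If a large variable reaches its threshold, all small variables of its zone are zero. Alternatively, the budget of the zone suffices to set all its small variables to 1. The last constraint therefore allows at most $h$ items to contribute, and the other constraints require their sum to dominate the target. ∎

### 3.2 Phase II: storing thresholds in fractional parts

Fix a sparse system of size at most $\sigma$, with $m,s\ge1$. Put

$$P=16\sigma^2,\qquad \tau=\frac1{4\sigma}.$$

**Lemma 5.** In time polynomial in $\sigma$, we can find positive integers $G,A_1,\dots,A_s,B_1,\dots,B_m$, all at most $\sigma^{O(1)}$, with the following property. Write

$$\frac{A_cB_v}{G}=I_{cv}+1-\frac{\omega_{cv}}P,\qquad I_{cv}=\left\lfloor \frac{A_cB_v}{G}\right\rfloor,\qquad 0<\omega_{cv}\le P.\tag{1}$$

Then $\theta_{cv}-\tau\le\omega_{cv}\le\theta_{cv}$ if $v\in V_c$, and $\omega_{cv}\ge2\sigma$ otherwise.

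*Proof.* Consider the bipartite incidence graph of constraints and variables. One side, which we call the right side, has maximum degree at most four. Give the left vertices $a$ distinct primes $p_a\ge8\sigma P=2P/\tau$. By Chebyshev's estimates, we can take their maximum $p$ to be $\sigma^{O(1)}$. Set $\xi_a=1/p_a$.

For each right vertex $b$, we choose a positive integer $\xi_b$ such that

$$\xi_b\equiv\left\lceil p_a\left(1-\frac{\theta}P\right)\right\rceil\pmod{p_a}\quad\text{if }ab\text{ is an edge with threshold }\theta,\tag{2}$$

$$\frac{\xi_b\bmod p_a}{p_a}\le1-\frac{3\sigma}P\quad\text{if }ab\text{ is not an edge}.\tag{3}$$

Let $\Pi\le p^4$ be the product of the primes adjacent to $b$. The Chinese remainder theorem gives a solution $x\in[1,\Pi]$ of (2). The $p$ candidates $x+j\Pi$, for $0\le j<p$, all satisfy (2).

For a nonneighbor $a$, the number $\Pi$ is invertible modulo $p_a$, so each residue occurs among at most $2p/p_a$ candidates. At most $3\sigma p_a/P$ residues violate (3). Thus $a$ excludes at most a $6\sigma/P$ fraction of the candidates. All nonneighbors together exclude at most a fraction $6\sigma^2/P<1$. Enumeration finds a suitable $\xi_b\le p^5$.

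The fractional part of $\xi_c\xi_v$ now lies in

$$\left[1-\frac{\theta_{cv}}P,\ 1-\frac{\theta_{cv}}P+\frac{\tau}{2P}\right]$$

when $v\in V_c$, and it is at most $1-3\sigma/P$ otherwise. Finally, put

$$H=8\sigma P(p^5+2),\qquad A_c=\lceil H\xi_c\rceil,\qquad B_v=\lceil H\xi_v\rceil,\qquad G=H^2.$$

Then $0\le A_cB_v/G-\xi_c\xi_v\le(p^5+2)/H=\tau/(2P)$. This error carries no fractional part up to 1, and the stated bounds follow. ∎

### 3.3 Phase III: placing clients on the line

Let $D,J\ge1$ and $L\ge8\sigma$ be integers. The parameters $D$ and $J$ will determine the gap. Define

$$D'=3\sigma^2LJD^2,\qquad U=\begin{cases}1&\text{if there is one zone},\\32\sigma^2D'&\text{otherwise},\end{cases}$$

$$M=PU,\qquad Y=3\sigma^2LDU,\qquad Z=12\sigma^2PJD\max_cA_c.$$

**Groups.** There is a *filler* group with lower bound 0, a *marker* group with lower bound $1/L$, and a group $c$ for each $c\in\{0,\dots,s\}$. Setting $A_0=I_{0v}=b_0=0$, we give group $c$ the lower bound

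$$\alpha_c=\frac{1-\rho_c}L,\qquad\text{where}\qquad\rho_c=\frac1M\left(1+\frac{A_c}{GZ}\right)\le\frac2M.$$

A *complete block* has $L$ clients: one from each of the $s+2$ nonfiller groups, with the rest filler. We say that a set has *$q$ blocks and $u_c$ defects of group $c$* if it has $qL$ clients, of which $q$ are markers and $q-u_c$ belong to group $c$. Such a set is feasible if and only if

$$u_c\le\rho_cq\qquad(c=0,\dots,s).\tag{4}$$

If all $u_c$ are nonnegative, the set contains $q-\max_cu_c$ disjoint complete blocks.

**Locations.** Place one *site* per variable at an integer point of the line, in index order. Consecutive sites are at distance $D$ if they belong to the same zone, and at distance $D'$ otherwise. Every integer point strictly between consecutive sites is a *relay*. A relay is *wide* if it lies within a zone and *narrow* if it lies between zones.

Put a facility at every site and relay, and let $k$ be the number of facilities. Let $r_v^0=K_z$ if $v$ is the first variable of zone $z$, and let $r_v^0=0$ otherwise. Place the clients as follows, where $[\cdot]$ denotes an indicator.

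| Location | Blocks | Defects of group $c$ |
|---|---|---|
| Site $v$ | $MZB_v+Ur_v^0$ | $ZB_v+I_{cv}+b_c[v=1]$ |
| Wide relay | $M$ | $1$ |
| Narrow relay | $2\sigma$ | $0$ |

Since $I_{cv}\le ZB_v$, each site contains at least $(M-2)ZB_v-\sigma\ge4\sigma U$ complete blocks. Each wide relay also contains at least $4\sigma U$ complete blocks. If $W$ is the number of wide relays and $\Theta$ is the total number of blocks at narrow relays, then

$$W\le\sigma D,\qquad\Theta\le U/16.\tag{5}$$

The number of clients satisfies

$$JY\le LMZ\le n\le LUJD\,\sigma^{O(1)}.\tag{6}$$

The value of a variable will be the surplus at its site, measured in units of $U$ blocks. If $q=M(ZB_v+y)$, then $\rho_0q=ZB_v+y$, and (1) gives, for $c\ge1$,

$$\rho_cq=ZB_v+y+I_{cv}+1-\frac{\omega_{cv}}P+\frac{A_cy}{GZ}.\tag{7}$$

Thus a site that reaches its threshold for $c$ can hold one more defect of group $c$. Absorbing a wide relay raises $y$ by 1, which makes room only for the defects that the relay brings with it.

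**Lemma 6.** If the system is solvable, there is a solution in which at most $Y$ clients travel distance 1 and all others travel distance 0. In each of its clusters, every nonfiller group has share at most $1/L$.

*Proof.* Take a solution $r$, and increase it so that every budget is met with equality. For each $c\ge1$, choose exactly $b_c$ variables $v\in V_c$ with $r_v\ge\theta_{cv}$, and let $\chi_{cv}$ indicate this choice. Put $\chi_{0v}=0$.

We prescribe that the cluster at site $v$ have $MZB_v+Ur_v$ blocks and $ZB_v+I_{cv}+\chi_{cv}$ defects of group $c$. The cluster at each relay keeps the initial composition of that relay. These prescriptions preserve the total number of clients of every group. All defect counts are nonnegative, which gives the claim about shares.

The relay clusters satisfy (4). At site $v$, condition (4) is immediate for $c=0$. For $c\ge1$, equation (7) with $y=r_v/P$ gives

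$$\rho_cq\ge ZB_v+I_{cv}+1+\frac{r_v-\omega_{cv}}P\ge ZB_v+I_{cv}+\chi_{cv}.$$

Here we use $\omega_{cv}\le P$ when $\chi_{cv}=0$, and $\omega_{cv}\le\theta_{cv}\le r_v$ when $\chi_{cv}=1$.

It remains to realize these compositions. Consider the unit interval between two adjacent locations. To its left, let the initial contents exceed the prescribed contents by $\Delta q$ blocks and $\Delta u_c$ defects. We have $0\le\Delta u_c\le b_c\le\sigma$. Within a zone, $0\le\Delta q\le KU$, and between zones, $\Delta q=0$.

The required net movement to the right is $\Delta q$ markers, $\Delta q-\Delta u_c$ clients of group $c$, and $(L-s-2)\Delta q+\sum_c\Delta u_c$ fillers. Since $L-s-2\ge s$, each of these amounts is, in absolute value, at most the content of $\Delta q+\sigma$ complete blocks. This is at most $2\sigma U$ blocks within a zone and $\sigma$ blocks between zones.

Every location can therefore supply its outgoing movements on both sides from its own initial clients. Assign those clients to the adjacent facilities, and assign all other clients to their own location. This produces the prescribed compositions. The number of clients that move is at most

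$$\sigma D\cdot2\sigma UL+[\text{there are several zones}]\,\sigma D'\cdot\sigma L\le Y.\qquad∎$$

**Lemma 7.** Consider a feasible clustering with any number of centers anywhere on the line. Suppose that fewer than $JY$ clients travel at least $D/2$. If there are several zones, suppose also that fewer than $U$ clients travel at least $D'/2$. Then a solution of the system can be computed in polynomial time.

*Proof.* Let $S_v$ be the union of the clusters whose centers are nearest to site $v$, breaking ties to the left. By Lemma 1, each $S_v$ is feasible.

Each $S_v$ has at least $|S_v|/L$ markers, and there are exactly $n/L$ markers in total. Equality therefore holds for every $v$. Thus $S_v$ has an integer number $q_v$ of blocks and integer, possibly negative, numbers of defects. The total number of defects of each group is the same as in the initial placement. Summing (4) gives

$$\sum_v\lfloor\rho_cq_v\rfloor\ge\sum_v(ZB_v+I_{cv})+W+b_c\qquad(c=0,\dots,s).\tag{8}$$

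Write

$$q_v=M(ZB_v+w_v)+Ux_v,\qquad w_v\in\mathbb Z,\qquad 0\le x_v<P,$$

and put $y_v=w_v+x_v/P$. We show that $r_v=\lfloor x_v+2\tau\rfloor$ is a solution.

*The total surplus.* Inequality (8) for $c=0$ says that $\sum_vw_v\ge W$. Counting all blocks gives

$$0\le U\sum_vx_v=KU+\Theta-M\Big(\sum_vw_v-W\Big).$$

Since $KU+\Theta<M$, it follows that

$$\sum_vw_v=W,\qquad\sum_vx_v=K+\frac\Theta U\le\sigma+\frac1{16}.\tag{9}$$

*The budgets.* We claim that $\sum_{v\in z}x_v\le K_z+1/8$ for every zone $z$. With one zone, this follows from (9).

With several zones, compare $\bigcup_{v\in z}S_v$ with the clients initially at the sites and wide relays of $z$. A client in the symmetric difference either starts at a narrow relay or travels at least $D'/2$. The two block counts therefore differ by at most $\Theta+U/L\le U/8$. The initial count is congruent to $K_zU$ modulo $M$. Hence $\sum_{v\in z}x_v-K_z$ is within $1/8$ of a multiple of $P$. By (9), its absolute value is at most $\sigma+1/16$, so that multiple is zero. This proves the claim.

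Consequently,

$$\sum_{v\in z}r_v\le K_z+\frac18+2\sigma\tau<K_z+1,$$

and integrality gives the budget inequality.

*The quotas.* The set $S_v$ differs from the initial contents of site $v$ only by relay clients and by clients that travel at least $D/2$. Therefore

$$|y_v|\le\frac{KU+JY/L+WM+\Theta}{M}\le JD+\sigma D+1\le3\sigma JD.$$

By the choice of $Z$, the last term of (7) has absolute value at most $\tau/P$. For $c\ge1$, we obtain

$$\rho_cq_v\le ZB_v+w_v+I_{cv}+1+\frac{x_v+\tau-\omega_{cv}}P.$$

The last fraction is less than 1 by (9). Thus

$$\lfloor\rho_cq_v\rfloor\le ZB_v+w_v+I_{cv}+[x_v+\tau\ge\omega_{cv}].$$

Summing and using (8) and (9), we find at least $b_c$ indices $v$ with $x_v+\tau\ge\omega_{cv}$. Each of them has $\omega_{cv}<2\sigma$. By Lemma 5, it belongs to $V_c$ and satisfies $x_v+2\tau\ge\theta_{cv}$. Hence $r_v\ge\theta_{cv}$, as required. ∎

### 3.4 Phase IV: tying the bounds to the population

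Under $\delta$-fairness and $t$-closeness, the population determines the bounds. We obtain the desired population by adding one distant location.

**Lemma 8.** For either constraint, with a suitable $L=O(\sigma)$, we can add a set of clients, called the *reservoir*, such that:

- the total number of clients is at most $n\sigma^{O(1)}$, and at most one group is added;
- the reservoir and all clusters from Lemma 6 are feasible;
- every feasible set of original clients meets the lower bounds $\alpha_g$ of Phase III.

*Proof.* Let $\gamma$ be $\delta$ or $t$. We may assume $\sigma\ge1/\gamma$, so that $\rho_c\le\gamma$. Take $L=\sigma\lceil8/(\gamma(1-\gamma)^2)\rceil$. Then

$$\zeta:=\frac{s+2}L\le\frac{\gamma(1-\gamma)^2}4.$$

The clusters from Lemma 6 have filler share at least $1-\zeta$.

We specify population shares $\pi_g$ below. They have a common denominator that is a constant multiple of $LMGZ\le Gn$. Let $n'$ be the least multiple of this denominator with $n'\ge2n/(\gamma(1-\gamma))$. If group $g$ has $n_g$ original clients, put $\pi_gn'-n_g$ of its clients in the reservoir. Note that $n_g\le n/L$ for nonfiller groups.

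*$\delta$-fairness.* Set $\pi_g=\alpha_g/(1-\delta)$ for nonfiller groups, and give the remaining share to the filler. The third claim is immediate. The filler's population share is at least $1-\delta$, so any set with filler share at least $1-\delta$ meets both filler bounds.

For a nonfiller group, $\pi_g\ge1/L$. Its share in a cluster from Lemma 6 thus lies in $[(1-\delta)\pi_g,\pi_g]$, and these clusters are feasible. Its share in the reservoir satisfies

$$\pi_g\le\frac{\pi_gn'-n_g}{n'-n}\le\frac{\pi_g}{1-\delta}.$$

The filler share of the reservoir is therefore at least $1-\zeta/(1-\delta)^2\ge1-\delta$. So the reservoir has nonnegative counts and is feasible.

*$t$-closeness.* Add a new group with population share $t$. Set $\pi_g=\alpha_g$ for the original nonfiller groups. The remaining filler share lies in $[(1-t)/2,\,1-t]$. Since $\alpha_g\ge1/(2L)$ for nonfiller groups, the choice of $n'$ makes all reservoir counts nonnegative.

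A nonempty set of original clients misses the new group, which uses up the entire tolerance $t$. It is therefore feasible exactly when every original group has share at least $\pi_g$. This gives the third claim and the feasibility of the clusters from Lemma 6. Finally, the reservoir contains all but a fraction $n/n'\le t$ of the clients, so it is within total variation distance $t$ of the population. ∎

**Theorem 4.** For each of the three constraints, there is a constant $C$ with the following property. Given a sparse system of size at most $\sigma$ and integers $D,J\ge1$, we can construct, in time polynomial in $\sigma DJ$, an instance on the line with $n$ clients, at most $s+4$ groups and $|\mathcal F|=k\le n$, together with an integer $1\le Y\le n/J$, such that:

1. $n\le\sigma^CJ^2D^3$. If there is one zone, then $n\le\sigma^CJD$ and $k\le mD+1$.
2. If the system is solvable, the optimum is at most $\|\mathbf 1_Y\|$.
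3. Any feasible clustering of cost less than $\frac D2\|\mathbf 1_{JY}\|$, with arbitrary centers on the line, yields a solution of the system in polynomial time.

The instance does not depend on the norm.

*Proof.* For proportional lower bounds, use Phase III with $L=8\sigma$. For the other constraints, apply Lemma 8. Place the reservoir and one new facility at distance $JYD$ to the right of the last site, and increase $k$ by one. Claims 1 and 2 follow from (6) and Lemmas 6 and 8.

For claim 3, monotonicity shows that fewer than $JY$ clients travel at least $D/2$. The ratio $JY/U$ is an integer and $D'=DJY/U$, so Lemma 1 gives

$$\frac{D'}2\|\mathbf 1_U\|\ge\frac D2\|\mathbf 1_{JY}\|,\qquad\frac{JYD}2\|\mathbf 1_1\|\ge\frac D2\|\mathbf 1_{JY}\|.$$

Hence fewer than $U$ clients travel at least $D'/2$, and no cluster mixes original and reservoir clients. Lemma 7 applies to the clusters of original clients. ∎

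### 3.5 Combining the phases

An approximation algorithm whose ratio is below the gap

$$\frac D2\cdot\frac{\|\mathbf 1_{JY}\|}{\|\mathbf 1_Y\|}\tag{10}$$

decides the threshold system. If the whole client set is infeasible, answer no. Otherwise, run the algorithm, compute the vector $r$ of Lemma 7 from its output, and answer yes exactly when this succeeds and $r$ is a solution. The procedure never evaluates the norm.

*Proof of Theorem 1.* Apply Theorem 4 to the system of Lemma 3, with $J=1$ and $D=\lceil(3\sigma^C)^{1/\epsilon}\rceil$. The instance has polynomial size, and

$$n^{1-\epsilon}\le\sigma^CD^{1-\epsilon}\le D/3.$$

The gap is $D/2$, so an $n^{1-\epsilon}$-approximation would decide Clique in polynomial time. The upper bound is Theorem 3. ∎

*Proof of Theorem 2.* (a) By ETH and the sparsification lemma [21], there is $\eta_0>0$ such that 3-SAT cannot be decided in time $2^{\eta_0N}N^{O(1)}$, where $N$ counts variables and clauses.

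For $\ell\ge18$, apply Lemma 4 with $R=\lfloor(\ell-5)/2\rfloor\ge\ell/3$. Then apply Theorem 4 with $J=1$ and $D=\lceil17\sigma^C\rceil$. There are at most $2R+5\le\ell$ groups, and

$$n^{1/4}\le(\sigma^CD^3)^{1/4}<D/2.$$

Moreover, $n\le\sigma^{C'}$ for a constant $C'$ independent of $\ell$. Construction and decoding take time $\sigma^{O(1)}$, also with an exponent independent of $\ell$. For every sufficiently large fixed $\ell$, an $O(n^{\eta\ell})$-time algorithm with ratio $n^{1/4}$ would thus decide 3-SAT in time

$$O(\sigma^{C'\eta\ell})\le6^{3C'\eta N}N^{O(1)}.$$

This is impossible for $\eta=\eta_0/(3C'\log_26)$.

(b) Under ETH, $\kappa$-Clique on $N$ vertices has no $f(\kappa)N^{o(\kappa)}$-time algorithm [22]. Apply Theorem 4 to the system of Lemma 3, with $D=1$ and $J=\lceil(5\sigma^C)^{1/\epsilon}\rceil$. Then $k\le2\kappa+1$, $n=N^{O(1)}$ and $n^{1-\epsilon}\le J/5$. The gap (10) is $J/2$ for k-median. For k-means, it is $J/4$ after squaring. This proves the first assertion.

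For an arbitrary norm and a constant ratio $\beta$, take $J=1$ and $D=\lceil2\beta\rceil+1$. The gap exceeds $\beta$, while $k=O(\kappa)$ and $n=N^{O(1)}$. ∎

## 4 Conclusion

A nearly feasible solution can be repaired at constant loss when the lower bounds count clients. When they prescribe proportions, no polynomial-time repair can guarantee a ratio of $n^{1-\epsilon}$ unless P = NP, even on a line with disjoint groups. A linear ratio is attainable for all monotone symmetric norms at once.

The reduction uses many groups with slightly different bounds, and it relies on exact feasibility. It leaves open whether a constant factor is possible for a fixed number of groups, or when all groups share one bound. It also leaves open how small an additive violation suffices for a constant factor.

## References

1. Wu X L, Shi F, Guo Y T, et al. An approximation algorithm for lower-bounded k-median with constant factor. Sci China Inf Sci, 2022, 65: 140601
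2. Svitkina Z. Lower-bounded facility location. ACM Trans Algorithms, 2010, 6
3. Ahmadian S, Swamy C. Improved approximation guarantees for lower-bounded facility location. In: Proceedings of WAOA, 2012. 257–271
4. Li S. On facility location with general lower bounds. In: Proceedings of SODA, 2019. 2279–2290
5. Arutyunova A, Schmidt M. Achieving anonymity via weak lower bound constraints for k-median and k-means. arXiv:2009.03078
6. Machanavajjhala A, Kifer D, Gehrke J, et al. ℓ-diversity: privacy beyond k-anonymity. ACM Trans Knowl Discov Data, 2007, 1
7. Li N, Li T, Venkatasubramanian S. t-closeness: privacy beyond k-anonymity and ℓ-diversity. In: Proceedings of ICDE, 2007. 106–115
8. Chierichetti F, Kumar R, Lattanzi S, et al. Fair clustering through fairlets. In: Proceedings of NIPS, 2017
9. Bercea I O, Groß M, Khuller S, et al. On the cost of essentially fair clusterings. arXiv:1811.10319
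10. Bera S K, Chakrabarty D, Flores N J, et al. Fair algorithms for clustering. arXiv:1901.02393
11. Cheng K, Mo G, Song S, et al. A (3+ε)-approximation for fair k-means and a matching lower bound. arXiv:2609.07974
12. Böhm M, Fazzone A, Leonardi S, et al. Fair clustering with multiple colors. arXiv:2002.07892
13. Rösner C, Schmidt M. Privacy preserving clustering with constraints. In: Proceedings of ICALP, 2018
14. Bandyapadhyay S, Chlamtáč E, Friggstad Z, et al. A polynomial-time approximation for pairwise fair k-median clustering. arXiv:2405.10378
15. Dai Z, Makarychev Y, Vakilian A. Fair representation clustering with several protected classes. arXiv:2202.01391
16. Bandyapadhyay S, Fomin F V, Simonov K. On coresets for fair clustering in metric and Euclidean spaces and their applications. arXiv:2007.10137
17. Lagarias J C. The computational complexity of simultaneous Diophantine approximation problems. SIAM J Comput, 1985, 14: 196–209
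18. Goemans M X, Williamson D P. A general approximation technique for constrained forest problems. SIAM J Comput, 1995, 24: 296–317
19. Hochbaum D S, Shmoys D B. A unified approach to approximation algorithms for bottleneck problems. J ACM, 1986, 33: 533–550
20. Sipser M. Introduction to the Theory of Computation. 3rd ed. Cengage Learning, 2013
21. Impagliazzo R, Paturi R, Zane F. Which problems have strongly exponential complexity? J Comput Syst Sci, 2001, 63: 512–530
22. Chen J, Huang X, Kanj I A, et al. Strong computational lower bounds via parameterized complexity. J Comput Syst Sci, 2006, 72: 1346–1367
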